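# CONVEX RESOURCE ALLOCATION AND INTERVAL COLORING ON PERFECT GRAPHS: THE PRICE OF NONPREEMPTION, SPECIAL CLASSES, AND COMPLEXITY

Claude

*Autonomous unpublished manuscript*

Jobs are the vertices of a perfect graph, and adjacent jobs may not run at the same time. A job with work load $w$ that receives $r$ units of a common budget takes time $(w/r)^{1/k}$. Monma, Schrijver, Todd and Wei showed how to allocate the budget so as to minimize the total duration of the heaviest clique. This is the completion time if jobs may be interrupted. We determine how much more time is needed if they may not.

For every fixed $k>0$, the worst ratio on $n$ vertices is $\Theta(\log n)$ for perfect graphs and $(1+o(1))\log n/\log\log n$ for chordal graphs. It is $\Omega(\sqrt{\log n/\log\log n})$ for complements of comparability graphs. The same bounds hold for prescribed durations, where they compare the interval chromatic number with the weighted clique number. The chordal bound is achieved by a polynomial-time algorithm. Finally, we show that, unless P = NP, the problem with prescribed durations cannot be approximated on perfect graphs within any constant factor in polynomial time.

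**1. Introduction.** Let $G=(V,E)$ be an undirected graph whose $n$ vertices are jobs. An edge joins two jobs that cannot be processed simultaneously. Job $i$ has a work load $w_i>0$, and with $r_i>0$ units of resource its duration is $x_i(\mathbf r)=(w_i/r_i)^{1/k}$, where $k>0$. We must divide a budget $B$ among the jobs, and schedule them, so as to finish as early as possible.

Monma, Schrijver, Todd and Wei [MSTW] studied this model for precedence graphs, where the completion time is the length of a longest chain. They then extended their duality theory and approximation scheme to perfect graphs, with cliques in place of chains. Our subject is how closely the resulting convex program describes an actual schedule.

Given durations $\mathbf x$, a *schedule* assigns to each job $i$ an interval $[s_i,s_i+x_i)\subseteq[0,\infty)$ so that adjacent jobs receive disjoint intervals. Its *length* is $\max_i(s_i+x_i)$. The least length $\chi(G,\mathbf x)$ is the *interval chromatic number*, and finding it is the *interval coloring* problem. Let $\omega(G,\mathbf x)$ be the largest total duration of a clique. The problem of [MSTW] is

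$$
(R_B)\qquad t=\min\Big\{\omega(G,\mathbf x(\mathbf r)):\ \sum_{i\in V}r_i\le B,\ \mathbf r>\mathbf 0\Big\},
$$

and the nonpreemptive problem is

$$
(N_B)\qquad \tau=\min\Big\{\chi(G,\mathbf x(\mathbf r)):\ \sum_{i\in V}r_i\le B,\ \mathbf r>\mathbf 0\Big\}.
$$

Always $\tau\ge t$. For comparability graphs, which correspond to precedence graphs, equality holds [Go, Chapter 9]. For a general perfect graph, $t$ is the optimal time when jobs may be interrupted at will, by the weighted coloring property of such graphs [Lo]. We call $\tau/t$ the *price of nonpreemption*. It does not depend on $B$.

For a class $\mathcal G$ of graphs, let $\rho_k(\mathcal G,n)$ be the supremum of $\tau/t$ over all instances on graphs in $\mathcal G$ with at most $n$ vertices. Let $\rho(\mathcal G,n)$ be the corresponding supremum of $\chi/\omega$. Scheduling the durations that are optimal for $(R_B)$ gives

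$$
\rho_k(\mathcal G,n)\le\rho(\mathcal G,n).\tag{1.1}
$$

We therefore prove lower bounds for $\rho_k$ and upper bounds for $\rho$. The following upper bound is standard; see, e.g., [PPR]. Logarithms are natural unless a base is shown.

LEMMA 1 (Rounding Lemma). *Let $G$ be perfect and $\omega(G,\mathbf x)\le1$. For $M>1$, the jobs of duration greater than $1/M$ have a schedule of length at most $2\lceil\log_2M\rceil$. Hence $\chi(G,\mathbf x)\le2\lceil\log_2n\rceil+1$.*

PROOF. Among the jobs with durations in $(u,2u]$, a clique has fewer than $1/u$ members. Color these jobs optimally and give each color a time slot of length $2u$. This takes time at most 2 for each of $u=1/2,1/4,\ldots$. For the last claim, take $M=n$ and run the remaining jobs one after another. ■

With the coloring algorithm of [GLS], Lemma 1 gives an $O(\log n)$-approximation for interval coloring. For interval graphs, where the problem is called dynamic storage allocation, $\chi/\omega$ is bounded by a constant [Ki, Ge], and a $(2+\epsilon)$-approximation is known [BKKRT]. Chordal graphs arise in storage allocation for programs with branches [HGG]. Pemmaraju, Penumatcha and Raman [PPR] studied interval coloring on chordal graphs, and noted that no constant-factor approximation was known for perfect graphs. We know of no earlier guarantee better than $O(\log n)$ for either class.

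In §2, we prove the lemmas behind our lower bounds. In §3, we show that for every fixed $k$ the price on perfect graphs is $\Theta(\log n)$. Thus Lemma 1 is tight up to a constant, even when the budget may be reallocated to suit the schedule.

In §4, we show that the price on chordal graphs is $(1+o(1))\log n/\log\log n$, and we give a polynomial-time algorithm with this guarantee. We also show that exchanging the roles of chains and antichains in a precedence graph makes the price unbounded. Interval graphs are exactly the chordal graphs whose complements are comparability graphs, so the constant bound for interval graphs extends to neither of these two classes.

In §5, we prove that interval coloring of perfect graphs has no constant-factor approximation unless P = NP. The same follows for $(N_B)$ when $k$ is part of the input. In §6, we find the price when each job may be interrupted a limited number of times.

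Several of our ideas have precedents. A few small, long-lived items can make a large region useless for larger items; this underlies the lower bounds of Robson [Ro] and of Luby, Naor and Orda [LNO] for *online* storage allocation. Unfolding Robson's game tree would already give chordal graphs with unbounded $\chi/\omega$, although very large ones. Jobs of widely different lengths also appear in the job shop bounds of [FS]. Our algorithm groups small jobs into boxes, as in [BKKRT], and §5 starts from the covering gadget of [LY].

**2. Scattering.** All sets of times below are finite unions of bounded half-open intervals in $[0,\infty)$, and $|F|$ denotes the measure of such a set $F$. The *footprint* of a set of scheduled jobs is the union of their intervals. Closing the gaps in a footprint leaves a valid schedule of those jobs. Hence the measure of the footprint is at least the interval chromatic number of the subgraph they induce.

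LEMMA 2 (Scattering Lemma). *Let $F_z$, $z\in K$, be finitely many disjoint sets of times, each of measure at most $\phi>0$, and let $F$ be their union. Let $(S,Y)$ be a random pair in which $S\subseteq K$, the set $Y$ is a union of at most $\nu$ intervals, and $Y\cap F_z=\emptyset$ for all $z\in S$. Suppose that each $m$-element subset of $K$ is disjoint from $S$ with probability at most $\eta$. Then*

$$
\mathbb E\,|F\cap Y|\le\eta|F|+2\nu m\phi .
$$

PROOF. Cut $[0,\infty)$ into consecutive bounded cells, each containing measure $m\phi$ of $F$, and a final unbounded cell containing less. Each interval of $Y$ meets at most two cells without containing them. These cells contribute at most $2\nu m\phi$ to $|F\cap Y|$.

A bounded cell meets at least $m$ of the sets $F_z$. If it is contained in $Y$, none of the corresponding indices belongs to $S$. This has probability at most $\eta$. The cells contained in $Y$ therefore contribute at most $\eta|F|$ in expectation. ■

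The next lemma supplies suitable sets $S$.

LEMMA 3. *Let $q\ge2$ be an integer, let $K$ be a set whose size $s$ is a positive multiple of $q$, and let $b\ge2q^2\log s$ be an integer. There are sets $S_1,\ldots,S_b\subseteq K$, each of size $s/q$, such that every subset of $K$ of size $2q^2$ is disjoint from fewer than $b/q$ of them.*

PROOF. Choose the sets independently and uniformly. A fixed subset of size $2q^2$ misses a given $S_j$ with probability at most $(1-1/q)^{2q^2}\le e^{-2q}$. It misses $b/q$ or more of them with probability at most $2^be^{-2b}<e^{-b}$. There are at most $s^{2q^2}\le e^b$ such subsets. ■

Multiplying the resource of a job by $\beta$ multiplies its duration by $\beta^{-1/k}$. Lemma 2 needs an upper bound on durations, so we will truncate this factor. Put

$$
\theta(q)=(1+q^{-k})^{-1/k}\ \ge\ 1-q^{-k}/k .
$$

LEMMA 4. *Let $\boldsymbol\mu$ be a probability vector, and let $\beta_i>0$ satisfy $\sum_i\mu_i\beta_i\le1$. Then $\sum_i\mu_i\min\{\beta_i^{-1/k},q\}\ge\theta(q)$ for every $q>0$.*

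PROOF. We have $\min\{\beta^{-1/k},q\}\ge(\beta+q^{-k})^{-1/k}$. The right side is convex and decreasing in $\beta$, so Jensen's inequality applies. ■

**3. The price on perfect graphs.** To *substitute* a graph $H$ for a vertex $v$ is to replace $v$ by a copy of $H$, all of whose vertices inherit the neighbors of $v$. Substituting perfect graphs for the vertices of a perfect graph gives a perfect graph [Lo]. We use substitution to nearly double the price while roughly squaring the number of vertices.

THEOREM 5 (Perfect Graphs). *Let $\mathcal P$ be the class of perfect graphs. For every fixed $k>0$, both $\rho_k(\mathcal P,n)$ and $\rho(\mathcal P,n)$ are $\Theta(\log n)$.*

PROOF. By Lemma 1 and (1.1), only the lower bound on $\rho_k$ remains. For $h\ge0$ let

$$
q_h=2^{h+h_0},\qquad \epsilon_h=2/q_h+q_h^{-k}/k,
$$

where the positive integer $h_0=h_0(k)$ is chosen so that $\sum_h\epsilon_h\le1/2$. We construct instances $(G_h,\mathbf w_h)$ with $n_h$ vertices and with optimal values $t_h,\tau_h$ at budget 1. The instance $G_0$ is one job of work load 1.

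Given $G_h$, write $q=q_h$ and $s=2q^4n_h$. Since $s\ge32$, we have $\log s\le\sqrt{s/2}$. Also $2q^2\le\sqrt{2s}$, so Lemma 3 applies with $b=s$. Take a clique $K$ of size $s$, and add $s$ pairwise nonadjacent vertices with neighborhoods $S_1,\ldots,S_s$. This graph is chordal and hence perfect.

Obtain $G_{h+1}$ by substituting $G_h$ for each of its $2s$ vertices. The copies replacing vertices of $K$ are called *short* and have work loads $\mathbf w_h/(2s^{k+1})$. The others are called *long* and have work loads $\mathbf w_h/(2s)$. A long copy with budget $\beta/(2s)$ has optimal values $\beta^{-1/k}t_h$ and $\beta^{-1/k}\tau_h$. For a short copy these values are divided by $s$.

A clique of $G_{h+1}$ lies either in the $s$ short copies, or in one long copy and $s/q$ short copies. Giving every copy the same budget therefore shows that

$$
t_{h+1}\le(1+1/q)\,t_h.\tag{3.1}
$$

Now consider any allocation and schedule for $G_{h+1}$. Write the budget of copy $c$ as $\beta_c/(2s)$, so that the $\beta_c$ have average at most 1. Within the footprint of each short copy $z$, choose a set $F_z$ of measure $\min\{\beta_z^{-1/k},q\}\,\tau_h/s$. These sets are disjoint; let $F$ be their union.

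Choose a long copy $j$ uniformly at random, let $Y$ be its footprint, and put $S=S_j$. Then $|Y|\ge\beta_j^{-1/k}\tau_h$. Lemma 4, applied to all $2s$ copies, gives

$$
|F|+\mathbb E|Y|\ge2\tau_h\theta(q).
$$

Lemma 2 applies with $\nu=n_h$, $m=2q^2$, $\phi=q\tau_h/s$ and $\eta=1/q$, and yields $\mathbb E|F\cap Y|\le|F|/q+2\tau_h/q$. The schedule has length at least $\mathbb E|F\cup Y|$. Consequently,

$$
\tau_{h+1}\ge2\tau_h\big((1-1/q)\theta(q)-1/q\big)\ge2(1-\epsilon_h)\tau_h.\tag{3.2}
$$

By (3.1) and (3.2), $t_h\le2$ and $\tau_h\ge2^{h-1}$. On the other hand, $n_{h+1}=4q_h^4n_h^2$, so

$$
2^{-h}\log n_h\le\sum_{j\ge0}2^{-j-1}\log(4q_j^4)=:C<\infty .
$$

Given a large $n$, take the largest $h$ with $C2^h\le\log n$. Then $n_h\le n$ and $\tau_h/t_h\ge2^{h-2}\ge(\log n)/(8C)$. ■

**4. The price on special classes of graphs.** A graph is chordal if and only if its vertices can be represented by subtrees of a tree so that adjacency means intersection [Ga]. A representation on at most $n$ nodes, and an optimal coloring, can be found in polynomial time. Pairwise intersecting subtrees have a common node, so $\omega$ is the largest total duration of the jobs containing a single node. See [Go] for these facts.

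THEOREM 6 (Chordal Graphs). *Let $\mathcal C$ be the class of chordal graphs. For every fixed $k>0$, both $\rho_k(\mathcal C,n)$ and $\rho(\mathcal C,n)$ equal*

$$
(1+o(1))\frac{\log n}{\log\log n}.
$$

*For rational durations, a schedule whose length is at most this multiple of $\omega$ can be found in polynomial time.*

We prove the lower bound in §4.1 and the upper bound in §4.2.

4.1. *The lower bound for chordal graphs.* Let $L$ be a large integer, and put $q=\lceil\log L\rceil$ and $b=q^4L$. Take a complete $b$-ary tree with depths $0,\ldots,L-1$. To each node $v$ of depth $d$ attach a set $K_v$ of $N_d=b^{L-d}$ jobs, each with *nominal duration* $1/N_d$. There are $n=Lb^L$ jobs in all, and $\log N_d\le2qL$.

For every child $u$ of $v$ we choose $S_u\subseteq K_v$ of size $N_d/q$. For every child $g$ of $u$ we choose $S'_g\subseteq S_u$ of size $N_d/(qL)$. We require the following, whenever $v$ has children or grandchildren, respectively.

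(a) Every subset of $K_v$ of size $2q^2$ misses $S_u$ for at most a fraction $1/q$ of the children $u$.

(b) Every subset of $K_v$ of size $8q^3L$ misses $S'_g$ for at most a fraction $3/q$ of the grandchildren $g$.

Lemma 3 gives (a), since $b\ge4q^3L$. To obtain (b), fix the sets $S_u$ and choose the sets $S'_g$ independently and uniformly. Split a given set $A$ of size $8q^3L$ into $4qL$ parts of size $2q^2$. By (a), for all but a fraction $2/q$ of the children $u$, the set $S_u$ meets at least half of the parts, and so $|A\cap S_u|\ge2qL$.

For a child $g$ of such a node $u$, the set $S'_g$ misses $A$ with probability at most $e^{-2q}$. The probability of $b^2/q$ or more such misses is at most $2^{b^2}e^{-2b^2}<e^{-b^2}$. There are at most $\exp(16q^4L^2)\le e^{b^2}$ sets $A$, so some choice satisfies (b).

The subtree of a job $z\in K_v$ consists of $v$, the children $u$ with $z\in S_u$, and the grandchildren $g$ with $z\in S'_g$ together with all their descendants. This defines a chordal graph. Give a job with nominal duration $x_z$ the work load $x_z^k$, and let $B=n$.

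The allocation $\mathbf r=\mathbf 1$ produces the nominal durations. At any node, its own jobs contribute 1, those of its parent contribute $1/q$, and those of each earlier ancestor contribute $1/(qL)$. Hence

$$
t\le1+2/q.\tag{4.1}
$$

Consider any allocation $\mathbf r$ and any schedule for it. Shorten the interval of each job $z$ to length $x_z\min\{r_z^{-1/k},q\}$. Choose a path $v_0,\ldots,v_{L-1}$ from the root to a leaf uniformly at random, and let $U_d$ be the footprint of $K_{v_d}$. The node to which a job of depth $d$ is attached lies on the path with probability $b^{-d}$. Since each $K_v$ is a clique, Lemma 4 gives

$$
\sum_d\mathbb E|U_d|=b^{-L}\sum_z\min\{r_z^{-1/k},q\}\ge L\theta(q).\tag{4.2}
$$

Condition on $v_d$, and apply Lemma 2 twice to the intervals of $K_{v_d}$, with $\phi=q/N_d$. The set $U_{d+1}$ consists of at most $N_d/b$ intervals and avoids the jobs of $S_{v_{d+1}}$. By (a),

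$$
\mathbb E|U_d\cap U_{d+1}|\le\frac{|U_d|}{q}+\frac4{qL}.
$$

The set $\bigcup_{j\ge d+2}U_j$ consists of at most $2N_d/b^2$ intervals and avoids the jobs of $S'_{v_{d+2}}$. By (b),

$$
\mathbb E\Big|U_d\cap\bigcup_{j\ge d+2}U_j\Big|\le\frac{3|U_d|}{q}+\frac{32}{q^4L}.
$$

Here $U_j=\emptyset$ for $j\ge L$. The sets $U_d\setminus\bigcup_{j>d}U_j$ are disjoint, so their total measure is at most the length of the schedule. Taking expectations and using (4.2), we obtain for large $L$

$$
\tau\ge(1-4/q)L\theta(q)-1=(1-o(1))L.
$$

Together with (4.1), this gives a price of at least $(1-o(1))L$. Finally, $\log(Lb^L)=(1+o(1))L\log L$. The largest $L$ allowed by a given bound $n$ on the number of jobs is thus $(1+o(1))\log n/\log\log n$, which proves the lower bound.

4.2. *The algorithm for chordal graphs.* We first show that short jobs on a tree with few leaves can be scheduled almost without loss.

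LEMMA 7. *Let jobs be represented by subtrees of a tree with at most $n$ nodes and at most $b$ leaves, where $b\ge2$, and suppose $\omega\le1$. Put $\Lambda=\lfloor\log_2n\rfloor+1$ and $M=\Lambda(\Lambda^2+1)^b$. If every duration is at most $1/(\Lambda^2M)$, then a schedule of length at most $(1+1/\Lambda)(1+2/\Lambda)$ can be found in polynomial time.*

PROOF. Remove a node that leaves components of at most half the size of the tree, and repeat within each component. Let $Q_c$ be the component from which node $c$ is removed. Each node lies in at most $\Lambda$ of the trees $Q_c$. Assign each job to the first removed node $c$ of its subtree. That subtree contains $c$ and lies in $Q_c$.

Root $Q_c$ at $c$. For $v\in Q_c$, let $\lambda_c(v)$ be the total duration of the jobs assigned to $c$ that contain $v$. This function takes values in $[0,1]$ and does not increase along paths leaving $c$. Call the connected components of the level sets of $\lfloor\Lambda^2\lambda_c\rfloor$ *zones*. Enlarge the subtree of each job assigned to $c$ to the union of the zones it meets. The result is again a subtree, which we call the *shape* of the job.

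If the shape contains $v$, then the original subtree contains the top node of the zone of $v$. The enlargement therefore adds at most $\Lambda^{-2}$ to $\lambda_c(v)$. Summing over $c$, the jobs whose shapes contain a given node have total duration at most $1+1/\Lambda$.

The tree $Q_c$ is a union of at most $b$ paths from $c$, each meeting at most $\Lambda^2+1$ zones. A shape is determined by its last zone on each path. Thus at most $(\Lambda^2+1)^b$ shapes belong to $c$, and at most $M$ shapes contain any given node.

Let $h=1/(\Lambda M)$. Group the jobs of each shape greedily into *boxes* of total duration between $h$ and $(1+1/\Lambda)h$, leaving at most one lighter box per shape. The number of boxes whose shapes contain a given node is at most

$$
(1+1/\Lambda)/h+M=(1+2/\Lambda)/h .
$$

The intersection graph of the boxes is chordal, so it can be colored with at most this many colors. Give each color a slot of length $(1+1/\Lambda)h$, and run the jobs of each box consecutively in its slot. ■

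Now let $G$ be any chordal graph with $n$ large, and scale the durations so that $\omega=1$. Put $b=\lceil\log n/(\log\log n)^3\rceil$, and define $\Lambda$ and $M$ as in Lemma 7. By Lemma 1, the jobs longer than $1/(\Lambda^2M)$ can be completed in time

$$
O(b\log\Lambda)=O\big(\log n/(\log\log n)^2\big).
$$

For the remaining jobs, root the representing tree. A node has *level* $j$ if its number of descendants, itself included, lies in $[b^j,b^{j+1})$. A *piece* is a connected component of the nodes of one level. The nodes of a piece that have no child in the piece have disjoint sets of descendants, so there are fewer than $b$ of them. Counting its top node, a piece has at most $b$ leaves.

Assign each job to the piece containing the top node of its subtree. If two subtrees intersect, the top node of one belongs to the other. Levels are monotone along paths from the root. Hence two adjacent jobs assigned to the same level are assigned to the same piece, and their subtrees intersect inside that piece.

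We may therefore restrict each job to its piece, apply Lemma 7 to each piece, and run all pieces of one level simultaneously. Running the levels one after another takes time at most

$$
\Big(1+\frac1\Lambda\Big)\Big(1+\frac2\Lambda\Big)\Big(1+\frac{\log n}{\log b}\Big)=(1+o(1))\frac{\log n}{\log\log n}.
$$

This completes the proof of Theorem 6. ■

4.3. *Antichains in place of chains.* The duality theory of [MSTW] treats chains and antichains symmetrically. Nonpreemptive schedules do not share this symmetry. If the cliques are the chains of a partial order, the price is 1. If they are its antichains, we have the following.

THEOREM 8 (Antichain Constraints). *Let $\mathcal A$ be the class of complements of comparability graphs. For every fixed $k>0$, both $\rho_k(\mathcal A,n)$ and $\rho(\mathcal A,n)$ are $\Omega(\sqrt{\log n/\log\log n})$.*

PROOF. Let $Q=L^9$. Consider the cube $\{1,\ldots,Q\}^{L^2}$, with coordinates $(i,j)$ for $1\le i,j\le L$. There are $L^2$ *layers* $(i,h)$, $1\le i,h\le L$, ordered lexicographically, and we call $h$ the *height* of the layer. In layer $(i,h)$ the coordinates $(i,1),\ldots,(i,h)$ are *free* and all others are *fixed*.

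The jobs of this layer are the $N_h=Q^{L^2-h}$ subcubes obtained by assigning values to the fixed coordinates. Each has nominal duration $1/N_h$, its relative volume. A job precedes a job of a later layer if the two agree on every coordinate that is fixed in their layers and in all layers between them. This relation is transitive, and we join incomparable jobs by edges.

Give a job with nominal duration $x_z$ the work load $x_z^{k+1}/L^2$, and let $B=1$. The allocation $\mu_z=x_z/L^2$ produces the nominal durations. Intersecting subcubes are comparable, so every antichain has total volume at most 1. Hence $t\le1$.

Take any allocation and schedule, and shorten each interval to at most $L$ times its nominal duration. By Lemma 4, the lengths of the intervals sum to at least $L^2\theta(L)$. Each layer is an antichain, so at most one of its jobs runs at any time.

Call three layers a *valley* if the middle one has smaller height than both others. Let that height be $h$. The outer layers have at most $N_h/Q$ jobs each, so at most $2N_h/Q$ pairs of their intervals overlap.

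Such a pair is comparable to at most one common job of the middle layer. Indeed, the layers in which a coordinate is free are consecutive. A coordinate fixed in the middle layer thus stays fixed all the way to one of the outer layers, which determines its value. The three layers of a valley are therefore active together for time at most $(2N_h/Q)(L/N_h)=2L/Q$.

There are at most $L^6/6$ valleys. The times at which some valley is active thus account for at most $L^2\cdot(L^6/6)\cdot2L/Q\le1$ of the total interval length.

At any other time, the heights of the active layers first weakly increase and then weakly decrease. In the first part $i+h$ strictly increases, and in the second part $i$ does. So at most $3L$ layers are active, and $3L\tau\ge L^2\theta(L)-1$. The number of jobs is at most $L^2Q^{L^2}=\exp(O(L^2\log L))$, and the theorem follows. ■

**5. Computational complexity.** The preceding results limit algorithms that use the clique bound. We now show that on perfect graphs no other method gives a constant factor for interval coloring.

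THEOREM 9 (Inapproximability). (a) *For every constant $T>1$, it is NP-hard to distinguish between $\chi(G,\mathbf x)=\omega(G,\mathbf x)$ and $\chi(G,\mathbf x)\ge T\omega(G,\mathbf x)$, for perfect graphs $G$ with $n$ vertices and integer durations at most $n$.*

(b) *There is a constant $c_0>0$ such that interval coloring of perfect graphs has no polynomial-time approximation within $c_0\log\log n$ for large $n$, unless every problem in NP can be solved in time $\exp((\log N)^{O(1)})$ on inputs of size $N$.*

We may assume that $T\ge2$ is an integer. The proof builds a gadget that wastes a fixed amount of time when a given formula is unsatisfiable. The waste persists when the short jobs of the gadget are lengthened and interrupted, and so it accumulates under substitution.

5.1. *A covering problem.* We use the hardness of Label Cover, in the following standard form [ALMSS, Ra, Fe]; vertices are duplicated to make the degrees on the two sides equal.

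*For $0<\delta\le1/2$, a 3SAT formula of size $N$ can be transformed in time $N^{O(\log(1/\delta))}$ into a $\Delta$-regular bipartite graph with vertex set $X$, an alphabet $\Sigma$, and maps $f_{uv}:\Sigma\to\Sigma$, one for each edge $uv$ with $u$ on the left. Both $\Delta$ and $|\Sigma|$ are at most $\delta^{-O(1)}$. If the formula is satisfiable, some labeling $\alpha:X\to\Sigma$ has $f_{uv}(\alpha(u))=\alpha(v)$ on every edge. Otherwise, every labeling satisfies at most a fraction $\delta$ of these equations.*

Take $\delta=(48T)^{-2}$. Choose a family $\mathcal J$ of subsets of $\Sigma$ such that, for any disjoint $A,A'\subseteq\Sigma$ of size at most $24T$, some $J\in\mathcal J$ contains $A$ and avoids $A'$. A random subset does this for a given pair with probability at least $2^{-48T}$. A greedy choice therefore gives $|\mathcal J|=2^{O(T)}$, in time $2^{T^{O(1)}}$.

Following [LY], form for each edge $uv$ and each $J\in\mathcal J$ the nonemp[ty] *clause*

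$$
\{(u,a):f_{uv}(a)\notin J\}\ \cup\ \{(v,a):a\in J\},
$$

whose *ends* are $u$ and $v$. Clauses are counted with multiplicity.

LEMMA 10. *If the formula is satisfiable, there is a labeling $\alpha$ such that $\{(u,\alpha(u)):u\in X\}$ meets every clause. Otherwise, every set $P\subseteq X\times\Sigma$ with $|P|\le3T|X|$ is disjoint from at least $|X|/4$ clauses.*

PROOF. The first statement is immediate. For the second, let $P_u=\{a:(u,a)\in P\}$. At most $|X|/8$ vertices have $|P_u|>24T$, and they meet at most a quarter of the edges.

Consider the other edges, and choose a random label from each nonempty $P_u$. An edge with $f_{uv}(P_u)\cap P_v\neq\emptyset$ is satisfied with probability at least $(24T)^{-2}$. Such edges therefore form at most a fraction $\delta(24T)^2=1/4$ of all edges.

At least $\Delta|X|/4$ edges remain. For each of them, some $J\in\mathcal J$ contains $f_{uv}(P_u)$ and avoids $P_v$, and the corresponding clause is disjoint from $P$. ■

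Put $D=\max\{|\Sigma|,\Delta|\mathcal J|\}=2^{O(T)}$. There are at most $D|X|/2$ clauses, each with at most $2D$ elements. Each vertex is an end of at most $D$ clauses. We can thus partition the clauses greedily into $2D$ *classes* so that no two clauses of one class have a common end.

5.2. *The gadget.* Choose a prime $p$ between $256D^4T$ and twice this number, and regard $\Sigma$ as a subset of $\mathbb F_p$. The *short* jobs form a clique $K=X\times\mathbb F_p^2$ of size $s=|X|p^2$. Each has duration 1. For $(u,a)\in X\times\Sigma$ and $c\in\mathbb F_p$, define the *line*

$$
\ell(u,a,c)=\{(u,\xi,a\xi+c):\xi\in\mathbb F_p\}\subseteq K.
$$

Two different lines share at most one job.

For each clause $e$ and each $c\in\mathbb F_p$ there is a *long* job $(e,c)$ of duration $p$. Its *lines* are the $\ell(u,a,c)$ with $(u,a)\in e$. It is adjacent to exactly those short jobs that lie on none of its lines. Two long jobs are adjacent if and only if their clauses belong to the same class.

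Together with $K$, the long jobs of one class induce the complement of a bipartite graph. The gadget is obtained by gluing these perfect graphs along the clique $K$, and so it is perfect.

Any labeling $\alpha$ partitions $K$ into the lines $\ell(u,\alpha(u),c)$. Run the short jobs line by line. If $(u,\alpha(u))\in e$, then $(e,c)$ can run concurrently with $\ell(u,\alpha(u),c)$. Different long jobs of one class use different lines. Hence a satisfiable formula gives a schedule of length $s$.

For any formula, the clauses of a single class can all be met by one labeling, because their ends are distinct. Every clique lies in the union of $K$ and one class. So the gadget always has $\omega=s$.

LEMMA 11. *Suppose the formula is unsatisfiable, and let $0<\sigma\le T$. Assign to each short job $z$ a set of times $F_z$ of measure $\sigma$, and to each long job $j$ an interval $I_j$ of length $p$, so that adjacent jobs receive disjoint sets. Then the union of all these sets has measure at least $(\sigma+\gamma)s$, where $\gamma=1/(64D)$.*

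PROOF. Let $F=\bigcup_zF_z$, so that $|F|=\sigma s$. Let $Z=(\bigcup_jI_j)\setminus F$, and suppose that $|Z|<\gamma s$.

Call a short job *ambiguous for $j$* if it lies on a line of $j$ and also on a different line of some long job $j'$ with $I_{j'}\cap I_j\ne\emptyset$. We allow $j'=j$. At most two intervals of each class meet $I_j$, so there are at most $4D$ choices of $j'$. Consequently, at most $2D\cdot4D\cdot2D=16D^3$ short jobs are ambiguous for $j$.

Choose $y$ uniformly in $[0,p)$, and call the points of $y+p\mathbb Z$ *samples*. Each $I_j$ contains exactly one sample, which is uniformly distributed in $I_j$. Call $j$ *good* if its sample lies in some $F_z$ with $z$ not ambiguous for $j$. In that case $z$ is not adjacent to $j$, and so it lies on exactly one line of $j$. We say that $j$ *selects* this line.

Good jobs with the same sample select the same line. The expected number of selected lines is therefore at most the expected number of samples in $F$, which is

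$$
|F|/p\le T|X|p.\tag{5.1}
$$

There are at most $D|X|p/2$ long jobs, and each point of time belongs to at most $2D$ of their intervals. The expected number of long jobs that are not good is thus at most

$$
\sum_j\frac{|I_j\cap Z|+16D^3T}{p}\ \le\ 2D\gamma|X|p+8D^4T|X|\ \le\ \frac{|X|p}{16}.\tag{5.2}
$$

Now choose $c\in\mathbb F_p$ uniformly and independently, and let $P$ consist of the pairs $(u,a)$ for which $\ell(u,a,c)$ is selected. Then $P$ meets every clause $e$ for which $(e,c)$ is good.

By (5.1) and Markov's inequality, $|P|>3T|X|$ with probability at most $1/3$. By (5.2), $P$ misses $|X|/4$ or more clauses with probability at most $1/4$. Some outcome avoids both events, contrary to Lemma 10. ■

5.3. *Proof of Theorem 9.* Let $H_0$ be a single job of duration 1. Obtain $H_{i+1}$ by substituting $H_i$ for every short job of the gadget, and then dividing all durations by $s$. By induction, $H_i$ is perfect and $\omega(H_i)=1$.

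If the formula is satisfiable, then $\chi(H_i)=1$ for all $i$, since each copy of $H_i$ fits in the unit slot of the job it replaces.

If it is unsatisfiable, take a schedule of $H_{i+1}$ and multiply all times by $s$. The footprint of each copy of $H_i$ contains a set of measure $\sigma=\min\{\chi(H_i),T\}$. Lemma 11 gives

$$
\chi(H_{i+1})\ge\min\{\chi(H_i),T\}+\gamma .
$$

Hence $\chi(H_m)\ge T$ for $m=T/\gamma=2^{O(T)}$.

The gadget has $N^{O(\log T)}2^{O(T)}$ vertices, so the number $n$ of vertices of $H_m$ satisfies

$$
\log n\le2^{O(T)}\log N.
$$

Also $n\ge s^m$, and multiplying the durations by $s^m$ makes them integers at most $n$. For constant $T$ the reduction takes polynomial time, which proves (a).

For (b), take $T=\lceil\log\log N\rceil$. The reduction then takes time $\exp((\log N)^{O(1)})$, and $\log\log n\le CT$ for an absolute constant $C$. Any $c_0<1/C$ will do. ■

COROLLARY 12. *Unless P = NP, the problem $(N_B)$ on perfect graphs, with $k$ part of the input, has no polynomial-time constant-factor approximation.*

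PROOF. Given an instance of Theorem 9(a), put $k=\lceil\log_2n\rceil$, $w_i=x_i^k$ and $B=n$. The allocation $\mathbf r=\mathbf 1$ gives the durations $\mathbf x$. Every feasible allocation gives durations at least $n^{-1/k}\mathbf x\ge\mathbf x/2$. Thus $\chi(G,\mathbf x)/2\le\tau\le\chi(G,\mathbf x)$. ■

**6. Extension to limited preemption.** Suppose that each job may be processed in at most $\pi$ intervals, and let $\tau^{(\pi)}$ be the corresponding optimal value of $(N_B)$.

THEOREM 13. *Fix $k>0$. For integers $2\le\pi\le n$, the supremum of $\tau^{(\pi)}/t$ over instances on perfect graphs with at most $n$ vertices is $\Theta(\log n/\log\pi)$, with constants depending only on $k$.*

PROOF. For the upper bound, take durations optimal for $(R_B)$, scaled so that $\omega=1$. Round the durations in $(u,\pi u]$ up to multiples of $u$, which at most doubles them. Replace each of these jobs by a clique of at most $\pi$ jobs of duration $u$. The resulting graph is perfect, and an optimal coloring gives a schedule of length at most 2. A total of $\lceil\log n/\log\pi\rceil$ such ranges cover the durations above $1/n$. The remaining jobs take time at most 1.

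For the lower bound, repeat the proof of Theorem 5 with $s=2q^4\pi n_h$. Closing the gaps in a footprint creates no new interruptions. The footprint of a long copy now has at most $\nu=\pi n_h$ intervals, so the error term in Lemma 2 is unchanged. Thus (3.1) and (3.2) hold with $\tau^{(\pi)}$ in place of $\tau$. The size recurrence becomes $n_{h+1}=4q_h^4\pi n_h^2$, and so $\log n_h=O(2^h\log\pi)$. Since the ratio is always at least 1, the bound follows for all $\pi\le n$. ■

In particular, coming within a constant factor of the value of $(R_B)$ can require interrupting some job $n^{\Omega(1)}$ times.

Several questions remain. Theorem 9 leaves a gap between $\log\log n$ and $\log n$. Its proof does not apply to chordal graphs, nor to $(N_B)$ with $k$ fixed. In those two cases our results exclude a constant factor only relative to the clique bound. For antichain constraints, the order of the price lies somewhere between the bounds of Theorem 8 and Lemma 1.
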